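# A short proof of the oracle property for smoothed quantile estimating equations with longitudinal data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short, self-contained proof of the oracle theorem of Fu, Fu and Song for smoothed penalized weighted quantile estimating equations (PWQEEs). A root-N-consistent solution exists, in the usual zero-crossing sense, and every such solution is sparse and asymptotically normal. The dimension is fixed, and the conditions on the design, weights, error densities and tuning constants are implied by those used in the original proof. The smoothed score is linearized directly, by two moment bounds and one monotonicity inequality. The only outside theorems are Lyapunov's central limit theorem and Brouwer's fixed point theorem. No lower bound on the bandwidth is needed.

**KEYWORDS**
Estimating equations; longitudinal data; oracle property; quantile regression; SCAD

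## 1. Introduction

A variable selection method is commonly judged by whether it performs as well asymptotically as if the relevant covariates were known. Fan and Li [1] established this oracle property for the smoothly clipped absolute deviation (SCAD) penalty. Johnson et al. [2] extended it to penalized estimating equations, assuming that the estimating function is asymptotically linear, uniformly near the true parameter. In quantile regression, checking that assumption is the main work. With a working correlation matrix, the score need not be the gradient of a convex loss, so the usual convexity arguments do not apply directly.

For longitudinal data, Jung [3] studied quasi-likelihood equations for median regression. Fu et al. [4] combined such equations with leverage weights, the smoothing of Heller [5] and the SCAD penalty. Their Theorem 2.3 is the oracle property of the resulting PWQEE, and its proof has three stages. The unsmoothed score is linearized using a uniform law of Pollard [6] and a lemma of Jung [3]. The smoothed and unsmoothed scores are then compared. The conclusion is finally referred to the proof in Ref. [2], with details omitted.

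Among related results, Kaplan and Sun [7] and de Castro et al. [8] treated unpenalized smoothed quantile equations. The mean value expansion in Ref. [8] requires convergence of the random Jacobian at random intermediate points. Li et al. [9] gave a theorem of the type in Ref. [2] for subsampled longitudinal quantile equations with the adaptive Lasso. Gauss and Nagler [10] developed a general theory of penalized estimating equations in diverging dimension, using matrix concentration and chaining inequalities.

In this paper, we prove the theorem of Ref. [4] without any of these results. A smoothed indicator is the average of an ordinary indicator over a normal shift, which gives its first two moments in one line each. It is also monotone, so convergence at finitely many points gives uniform convergence. One lemma therefore replaces the first two stages above, with no empirical process theorem and no differentiation of the sample score. The last stage takes a few lines because, near the true parameter, the SCAD derivative equals either $0$ or $\lambda$.

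The individual devices are classical. The monotone grid argument is that of the Glivenko–Cantelli theorem, used in regression by Koul [11] and Bickel [12]. Smoothing by a normal perturbation is the idea behind the induced smoothing of Brown and Wang [13]. Aitchison and Silvey [14] used Brouwer's theorem to solve likelihood equations. Solving on the true support and then checking the other coordinates follows Refs. [1,2,10]. Our contribution is to combine these devices into a short and complete proof.

Section 2 gives the equations, conditions and results, and Section 3 concludes. All proofs are in the Appendix.

## 2. Methodology and main results

### 2.1. PWQEEs

Fix $\tau\in(0,1)$ and the dimension $d$. The model is

$$y_{ij}=x_{ij}^{\mathrm T}\beta_0+\epsilon_{ij},\qquad \mathbb P(\epsilon_{ij}\le 0)=\tau,\qquad i=1,\dots,N,\quad j=1,\dots,n_i. \tag{1}$$

Errors from different subjects $i$ are independent, and the covariates are nonrandom or conditioned on. The first $s$ components of $\beta_0$ are non-zero and the others are zero. We write $v_{(1)}$ and $v_{(2)}$ for the first $s$ and last $d-s$ components of a vector $v$, and $B_{11}$ for the leading $s\times s$ block of a matrix $B$.

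Let $X_i$ have rows $x_{ij}^{\mathrm T}$. Put $S_{ij}=\tau-I(\epsilon_{ij}\le0)$, and let $V_i$ be the nonsingular covariance matrix of $(S_{i1},\dots,S_{in_i})^{\mathrm T}$. Let $\Omega_i$ be the diagonal matrix of leverage weights $\omega_{ij}\in(0,1]$, which depend only on the design. Denote the columns of $G_i^{\mathrm T}=X_i^{\mathrm T}V_i^{-1}\Omega_i$ by $g_{ij}$. The smoothed score and the penalized score in Equation (8) of Ref. [4] are

$$\widetilde W(\beta)=\sum_{i,j}g_{ij}\left\{\tau-\Phi\left(\frac{x_{ij}^{\mathrm T}\beta-y_{ij}}{h}\right)\right\},\qquad \widetilde U_k(\beta)=\widetilde W_k(\beta)-Nq_\lambda(|\beta_k|)\,\mathrm{sgn}(\beta_k), \tag{2}$$

for $k=1,\dots,d$. Here $\Phi$ is the standard normal distribution function and $h>0$ is the bandwidth. The SCAD derivative $q_\lambda$ equals $\lambda$ on $[0,\lambda]$, vanishes on $[a\lambda,\infty)$ and is linear in between, where $a>2$ is fixed.

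Since $\widetilde U_k$ jumps at $\beta_k=0$, solutions are understood as zero-crossings, as in Ref. [2], on which Ref. [4] relies. This means that the two one-sided limits of $\widetilde U_k$ along the $k$th coordinate have a nonpositive product. Thus $\beta$ is a *solution* if, for every $k$,

$$\widetilde U_k(\beta)=0\ \text{ when }\beta_k\ne0,\qquad |\widetilde W_k(\beta)|\le N\lambda\ \text{ when }\beta_k=0. \tag{3}$$

Remark 1 in the Appendix shows why a literal root cannot be required. We call an estimator $\tilde\beta$ an *approximate solution* if

$$I(\tilde\beta_k\neq0)\,\widetilde U_k(\tilde\beta)=o_p(N^{1/2}),\qquad k=1,\dots,d. \tag{4}$$

Literal roots, solutions of (3) and the approximate zero-crossings of Ref. [2] all satisfy (4). We prove existence in the strong sense (3), and the oracle property for the wide class (4).

### 2.2. Asymptotic properties

Let $F_{ij}$ be the distribution function of $\epsilon_{ij}$, and put $\gamma_i=\sum_j\|g_{ij}\|$. Limits are taken as $N\to\infty$. The conditions are numbered as in Ref. [4].

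(A1) Each $F_{ij}$ has a differentiable density $f_{ij}$, and $f_{ij}$ and $f'_{ij}$ are uniformly bounded.

(A2) $\beta_0$ is an interior point of the parameter set.

(A3) $\sup_i\|X_i\|<\infty$ and $N^{-1}\sum_i\gamma_i^3=O(1)$. Moreover,

$$A_N:=\frac1N\sum_{i,j}f_{ij}(0)\,g_{ij}x_{ij}^{\mathrm T}\to A,\qquad \frac1N\sum_iG_i^{\mathrm T}V_iG_i\to\Xi,$$

where $u^{\mathrm T}Au>0$ for all $u\ne0$.

(A4) $Nh^4\to0$.

(A5) $\lambda\to0$ and $N^{1/2}\lambda\to\infty$.

A1 and A5 are the original conditions. A2 and A4 are weaker than the originals, and in particular $Nh\to\infty$ is dropped. The matrices $A$ and $\Xi$ are those of Ref. [4], and $A$ need not be symmetric.

A3 makes precise a condition that needs interpretation. In Ref. [4], $N^{-1}\sum_iX_i^{\mathrm T}C_i\Omega_i\Lambda_iX_i$, with $\Lambda_i=\mathrm{diag}\{f_{ij}(0)\}$, is required to have a positive definite limit for any positive definite $C_i$. This cannot hold literally, since it cannot hold for both $C_i=I$ and $C_i=iI$. The original proof uses the limits $A$ and $\Xi$, and the bias bound for its Lemma 2.2 treats $\|g_{ij}\|$ and $n_i$ as bounded. Then $\gamma_i$ is bounded, which is more than our A3 asks. Remark 2 shows that the theorem is false if the restriction on $\gamma_i$ is simply deleted.

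Define

$$T(u)=N^{-1/2}\,\widetilde W(\beta_0+N^{-1/2}u),\qquad Z=N^{-1/2}\sum_{i,j}g_{ij}S_{ij}.$$

**Lemma 2.1:** *Under A1–A4, $Z\to N(0,\Xi)$ in distribution and, for every $K>0$,*

$$\sup_{\|u\|\le K}\|T(u)-Z+Au\|=o_p(1). \tag{5}$$

The slope of $T$ is $-A$. It appears with the opposite sign in Ref. [4], which does not affect the limit law. The next result is Theorem 2.3 of Ref. [4]. As there, part (a) asserts the existence of a root-$N$-consistent solution.

**Theorem 2.2:** *Under A1–A5, with $d$ fixed:*

(a) *There is an estimator $\tilde\beta=\beta_0+O_p(N^{-1/2})$ that satisfies (3) with probability tending to one.*

(b) *Every estimator $\tilde\beta=\beta_0+O_p(N^{-1/2})$ that satisfies (4) has $\mathbb P(\tilde\beta_{(2)}=0)\to1$ and*

$$N^{1/2}(A_{11}+\Sigma_{11})\{\tilde\beta_{(1)}-\beta_{0(1)}\}\to N(0,\Xi_{11})$$

*in distribution, where $\Sigma_{11}=\mathrm{diag}\{-q'_\lambda(|\beta_{0k}|)\,\mathrm{sgn}(\beta_{0k}):k\le s\}$.*

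In the theorem, $h$, $\lambda$ and $V_i$ are nonrandom, whereas in practice they are computed from the data. The following supplement covers that case and is not used to prove the theorem.

**Corollary 2.3:** *Theorem 2.2 remains true after any of the following substitutions, the other conditions being kept.*

(i) *$\lambda$ is replaced by a statistic $\hat\lambda>0$ with $\hat\lambda\to0$ and $N^{1/2}\hat\lambda\to\infty$ in probability.*

(ii) *$h$ is replaced by a statistic $\hat h>0$ with $N\hat h^4\to0$ in probability.*

(iii) *When the $n_i$ are bounded and $V_i=V^{(n_i)}$ depends only on $n_i$, each $V^{(n)}$ is replaced by a nonsingular consistent estimator $\hat V^{(n)}$.*

*Both $\hat h$ and $\hat V^{(n)}$ may depend continuously on $\beta$, provided that their convergence is uniform on $\|\beta-\beta_0\|\le KN^{-1/2}$ for every $K$.*

For example, (ii) covers the bandwidth $\hat\sigma(\sum_in_i)^{-0.26}$ used in Ref. [4] whenever $\hat\sigma$ is positive and $O_p(1)$.

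## 3. Conclusions

In fixed dimension, the oracle property of the smoothed PWQEE follows from two moment bounds, monotonicity, the central limit theorem and a fixed point. The argument gives an exact zero-crossing and removes the lower bound on the bandwidth. It also supplies the uniformity in (5), whereas the smoothed and unsmoothed scores are compared in Ref. [4] only at a fixed $\beta$. Like the original theorem, it makes no claim about distant solutions, diverging dimension or the convergence of a numerical algorithm.

## Appendix

We use two textbook theorems.

- *Lyapunov's theorem.* If $Y_{N1},\dots,Y_{NN}$ are independent centred random vectors with $\sum_i\mathrm{Cov}(Y_{Ni})\to\Xi$ and $\sum_i\mathbb E\|Y_{Ni}\|^3\to0$, then $\sum_iY_{Ni}\to N(0,\Xi)$ in distribution.
- *Brouwer's theorem.* A continuous map of a closed Euclidean ball into itself has a fixed point.

**Proof of Lemma 2.1:** The vectors $\sum_jg_{ij}S_{ij}$ are independent, centred and of norm at most $\gamma_i$. Hence A3 and Lyapunov's theorem give $Z\to N(0,\Xi)$. By A3, the averages of $\gamma_i$ and $\gamma_i^2$ are bounded, and $\|x_{ij}\|\le L$ for some constant $L>0$.

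Let $\xi$ be standard normal and independent of the data, and let $\mathbb E_\xi$ denote averaging over $\xi$ alone. The function

$$\Delta_{ij}(t)=\Phi\{(t-\epsilon_{ij})/h\}-I(\epsilon_{ij}\le0)=\mathbb E_\xi\{I(\epsilon_{ij}\le t+h\xi)-I(\epsilon_{ij}\le0)\}$$

is increasing in $t$. By A1, Taylor's formula and Jensen's inequality, uniformly in $i,j$,

$$\begin{aligned}\mathbb E\Delta_{ij}(t)&=\mathbb E\{F_{ij}(t+h\xi)-F_{ij}(0)\}=f_{ij}(0)t+O(t^2+h^2),\\ \mathbb E\Delta_{ij}(t)^2&\le\mathbb E|F_{ij}(t+h\xi)-F_{ij}(0)|=O(|t|+h).\end{aligned}\tag{6}$$

Fix a coordinate $k$, let $w_{ij}$ be the $k$th component of $g_{ij}$, and put

$$D(u,c)=N^{-1/2}\sum_{i,j}w_{ij}\,\Delta_{ij}\left(N^{-1/2}\{x_{ij}^{\mathrm T}u+c\,\mathrm{sgn}(w_{ij})\}\right).$$

Then $T_k(u)=Z_k-D(u,0)$. Let $b_N=N^{-1}\sum_{i,j}|w_{ij}|f_{ij}(0)$, which is bounded. For fixed $(u,c)$, we use (6), independence between subjects and Minkowski's inequality within subjects to obtain

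$$\begin{aligned}\mathbb ED(u,c)&=(A_Nu)_k+cb_N+O(N^{-1/2}+N^{1/2}h^2),\\ \mathrm{Var}\,D(u,c)&\le\Big(N^{-1}\sum_i\gamma_i^2\Big)\,O(N^{-1/2}+h).\end{aligned}$$

By A4 and Chebyshev's inequality,

$$D(u,c)=(A_Nu)_k+cb_N+o_p(1). \tag{7}$$

Since each $\Delta_{ij}$ is increasing, a term-by-term comparison gives

$$D(v,-L\delta)\le D(u,0)\le D(v,L\delta)\qquad\text{whenever }\|u-v\|\le\delta. \tag{8}$$

Fix $\delta>0$ and cover $\{\|u\|\le K\}$ by finitely many balls of radius $\delta$. Applying (7) at their centres $v$, with $c=\pm L\delta$, we get from (8) that

$$\sup_{\|u\|\le K}|D(u,0)-(A_Nu)_k|\le(\|A_N\|+Lb_N)\,\delta+o_p(1). \tag{9}$$

As $\delta$ is arbitrary and $A_N\to A$, this proves (5). ■

**Proof of Theorem 2.2:** Consider any estimator $\tilde\beta=\beta_0+N^{-1/2}\hat u$ with $\hat u=O_p(1)$. By Lemma 2.1,

$$T(\hat u)=Z-A\hat u+o_p(1)=O_p(1). \tag{10}$$

By A5, with probability tending to one, $|\tilde\beta_k|>a\lambda$ for $k\le s$ and $|\tilde\beta_k|\le\lambda$ for $k>s$. On that event,

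$$N^{-1/2}\widetilde U_k(\tilde\beta)=\begin{cases}T_k(\hat u),&k\le s,\\ T_k(\hat u)-N^{1/2}\lambda\,\mathrm{sgn}(\tilde\beta_k),&k>s.\end{cases}\tag{11}$$

(a) By A3, $A_{11}$ is invertible. Put $z=A_{11}^{-1}Z_{(1)}$ and consider the continuous map

$$\Psi(v)=v+A_{11}^{-1}T_{(1)}(v,0),\qquad v\in\mathbb R^s.$$

Since $z=O_p(1)$, (5) gives $\sup_{\|v-z\|\le1}\|\Psi(v)-z\|=o_p(1)$. With probability tending to one, $\Psi$ therefore maps the ball $\|v-z\|\le1$ into itself, and has a fixed point there by Brouwer's theorem. Let $\hat v$ be the lexicographically smallest fixed point in this ball, or $z$ if there is none. Take $\hat u=(\hat v,0)$, or simply $\hat u=0$ if $s=0$.

Then $\hat u=O_p(1)$. With probability tending to one, $T_{(1)}(\hat u)=0$ and, by (10) and A5, $|T_k(\hat u)|\le N^{1/2}\lambda$ for all $k>s$. In view of (11), this is (3).

(b) Let $k>s$. By (4), (10) and (11),

$$N^{1/2}\lambda\,I(\tilde\beta_k\ne0)\le|T_k(\hat u)|+o_p(1)=O_p(1).$$

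Since $N^{1/2}\lambda\to\infty$, it follows that $\mathbb P(\tilde\beta_{(2)}=0)\to1$. For $k\le s$, (4) and (11) give $T_k(\hat u)=o_p(1)$. The first $s$ rows of (10) now read

$$A_{11}\hat u_{(1)}=Z_{(1)}+o_p(1)\to N(0,\Xi_{11}).$$

Finally, $\Sigma_{11}=0$ as soon as $a\lambda<\min_{k\le s}|\beta_{0k}|$. ■

This completes the proof of the main theorem. The rest of the Appendix treats the corollary and the two remarks on the formulation.

**Proof of Corollary 2.3:** The preceding proof uses only the continuity of $T$, the conclusions of Lemma 2.1, the invertibility of $A_{11}$ and the limits in A5, which may hold in probability. This settles (i), and it remains to check (5) under (ii) and (iii).

For (ii), fix $K$ and choose a nonrandom $\bar h=o(N^{-1/4})$ such that, with probability tending to one, $\hat h\le\bar h$ throughout $\|u\|\le K$. We show that (5) holds uniformly over $0<h\le\bar h$. Put

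$$\theta_{ij}=N^{-1/2}\{x_{ij}^{\mathrm T}u+c(1+|\xi|)\,\mathrm{sgn}(w_{ij})\}+h\xi,$$

$$D(u,h,c)=N^{-1/2}\sum_{i,j}w_{ij}\,\mathbb E_\xi\{I(\epsilon_{ij}\le\theta_{ij})-I(\epsilon_{ij}\le0)\}.$$

At $c=0$ this is the earlier $D(u,0)$. For fixed $(u,c)$, the calculation in (6) shows that $D(u,h,c)$ has mean $(A_Nu)_k+c(1+\mathbb E|\xi|)b_N+o(1)$ and variance $O(N^{-1/2}+\bar h)$, uniformly in $h\le\bar h$. If $\|u-v\|\le\delta$ and $|h-h'|\le L\delta N^{-1/2}$, then

$$D(v,h',-L\delta)\le D(u,h,0)\le D(v,h',L\delta).$$

For fixed $\delta$, a grid of $O(1+N^{1/2}\bar h)$ points $(v,h')$ suffices. The variances over this grid sum to

$$O\{(1+N^{1/2}\bar h)(N^{-1/2}+\bar h)\}=o(1).$$

Chebyshev's inequality and a union bound now give (9) uniformly in $h$, with $2b_N$ in place of $b_N$.

For (iii), the substitution changes $T(u)$ by a sum, over finitely many $(n,l,j)$, of the terms

$$\big\{(\hat V^{(n)})^{-1}-(V^{(n)})^{-1}\big\}_{lj}\cdot N^{-1/2}\sum_{i:\,n_i=n}x_{il}\,\omega_{ij}\big\{S_{ij}-\Delta_{ij}(N^{-1/2}x_{ij}^{\mathrm T}u)\big\}.$$

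The first factor is $o_p(1)$ uniformly on $\|u\|\le K$. The second is uniformly $O_p(1)$. Indeed, its $S_{ij}$ part is centred with bounded variance. Its $\Delta_{ij}$ part is covered by (9), whose derivation applies to the bounded weights $x_{il}\omega_{ij}$ and needs only that the corresponding $A_N$ and $b_N$ are bounded. By the argument for (ii), this bound is also uniform in $h\le\bar h$. Hence (5) is preserved. ■

**Remark 1 (literal roots):** Assume A1–A5, $s<d$ and that $\Xi$ is nonsingular. Suppose that a root-$N$-consistent estimator satisfied $\widetilde U(\tilde\beta)=0$, with $\mathrm{sgn}(0)=0$, with probability tending to one. Theorem 2.2(b), (10) and (11) would give $Z=A(\hat u_{(1)},0)+o_p(1)$. The law $N(0,\Xi)$ would then be concentrated on an $s$-dimensional subspace, which is impossible.

**Remark 2 (the bound on $\gamma_i$):** Take $d=s=1$, $\beta_0=2$, $\tau=1/2$, $n_i=2$, $\Omega_i=I$, $h=N^{-1/2}$ and any $\lambda$ satisfying A5. Put $\eta_i=e^{-i^4}$ and $X_i=(1+\eta_i,1-\eta_i)^{\mathrm T}$. Let $\epsilon_{ij}=\sigma_{ij}|\zeta_{ij}|$, where the $\zeta_{ij}$ are independent standard normal variables. The $\sigma_{ij}$ are symmetric signs, independent of these, with correlation $1-\eta_i^2$ within subject $i$. The errors are standard normal, with density $\phi$, and

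$$G_i=\frac{4}{2-\eta_i^2}(1,1)^{\mathrm T}+\frac4{\eta_i}(1,-1)^{\mathrm T},\qquad A=12\phi(0),\qquad\Xi=12.$$

Thus every condition holds except the bound on $\gamma_i$.

With probability tending to one, $\max_j|\epsilon_{Nj}|\le N^{1/2}$ and $|\epsilon_{N1}-\epsilon_{N2}|\ge2N^{-1/2}$. For large $N$ and all $|\beta-\beta_0|\le1$, the two arguments of $\Phi$ for subject $N$ then lie in $[-2N,2N]$ and differ by at least one. Hence

$$|\widetilde W(\beta)|\ge4e^{N^4}\phi(2N)-8Ne^{(N-1)^4}>N,$$

while the penalty term is at most $N\lambda=o(N)$. With probability tending to one, there is therefore no solution within distance one of $\beta_0$.
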